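# One Cut Suffices: A Short and Elementary Proof of Rating Equivalence for Polyrating

Claude

*Autonomous unpublished manuscript*

## Abstract

Polyrating rates language models on several tasks at once and couples the tasks through Gaussian priors. Its main theorem says that this coupling costs nothing in the limit: the joint ratings and the separately fitted ratings converge to the same optimum. The existing proof combines a Hessian computation, Gershgorin's theorem, and two compactness arguments. We replace these with one inequality, proved by sorting the models and summing over a cut. It gives the existence of the optimum, its uniqueness, and the convergence of both rating systems. The proof uses no convexity or second derivatives, and beyond basic calculus it needs only the strong law of large numbers. It also covers every connected comparison graph and yields a finite-sample bound.

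## 1 Introduction

Leaderboards for large language models are commonly built by fitting the Bradley–Terry model (Bradley and Terry, 1952) to pairwise preferences. The usual univariate system fits each task separately. Polyrating (Dekoninck et al., 2025) fits all tasks together, so that a task with few games can borrow information from the others.

**Rating Equivalence** Borrowed information should not distort the ratings once a task has enough games of its own. Dekoninck et al. (2025, Theorem 2) prove this. If the ratings stay bounded, then both systems converge, up to a constant shift, to the rating that minimizes the expected loss.

**Limitations of the Current Proof** Their proof has three parts, each with its own method. Uniqueness comes from the spectrum of a Hessian. Convergence of the univariate system comes from uniform convergence of the loss on a compact set. Convergence of Polyrating comes from a further argument by contradiction, which constructs a better solution to the joint problem.

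**This Work: One Cut** We work with the gradient of the loss, which lists each model's predicted score minus its actual score. We show that two rating vectors with nearly equal gradients make nearly equal predictions for every pair of models that meet. Both systems drive the gradient to zero, so their predictions merge into a single Cauchy sequence.

**Main Contributions** This paper provides:

- A self-contained proof of the full equivalence theorem from one inequality (§3).
- A bound on the disagreement between the two systems on a fixed dataset (§4.2).
- A proof that the natural readings of the boundedness hypothesis are equivalent (§4.3).

## 2 Rating Systems

The setting is that of Dekoninck et al. (2025). We measure ratings and prior deviations in units of 400 points, which removes the usual scaling constant.

**Preference Datasets** A game between two of the models $m_0,\dots,m_{k-1}$ awards one point to the winner, or half a point to each model in a draw. The *table* $\hat w$ of a dataset of $n$ games records in $\hat w_{ij}$ the points that $m_i$ scored against $m_j$, divided by $n$.

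**Ratings and Loss** A rating vector $x\in\mathbb R^k$ predicts that $m_i$ beats $m_j$ with probability
$$p_{ij}(x)=\frac1{1+e^{x_j-x_i}}.$$
This is an increasing function of $x_i-x_j$, and $p_{ij}+p_{ji}=1$. For any nonnegative table $w$, put $c_{ij}=w_{ij}+w_{ji}$. The logistic loss and its partial derivatives are
$$L_w(x)=-\sum_{i,j}w_{ij}\log p_{ij}(x),\qquad \partial_iL_w(x)=\sum_j\big(c_{ij}\,p_{ij}(x)-w_{ij}\big).\tag{1}$$
The loss depends only on the differences $x_i-x_j$. Convergence *up to a constant shift* means convergence of all these differences.

**Tasks** A dataset of i.i.d. games is split into subsets $D_t$, where $t\in\{\text{task},\neg\text{task}\}$. Thus $D_t$ consists of the first $n_t$ games of an i.i.d. sequence. Let $\hat w^t$ be its table, and let $w^t$ be the expected table of one game in that sequence. Then $L_{w^t}$ is the expected loss, and an *optimal rating* is a minimizer of it. The outcomes need not follow the Bradley–Terry model. The *comparison graph* of $t$ joins $i$ and $j$ when $w^t_{ij}+w^t_{ji}>0$.

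**Rating Optimization** The univariate rating $\mathbf R_t$ minimizes $L_{\hat w^t}$. Polyrating fits a base rating $\mathbf R'_{\neg\text{task}}$ and a modifier $\boldsymbol\beta_1$ with centered Gaussian priors, and sets $\mathbf R'_{\text{task}}=\mathbf R'_{\neg\text{task}}+\boldsymbol\beta_1$. Equivalently, the pair $\mathbf R'=(\mathbf R'_{\neg\text{task}},\mathbf R'_{\text{task}})$ minimizes
$$\sum_t n_tL_{\hat w^t}(\mathbf R'_t)+\Pi(\mathbf R'),\qquad \Pi(\mathbf R')=\frac{\|\mathbf R'_{\neg\text{task}}\|_2^2}{2\sigma_{\neg\text{task}}^2}+\frac{\|\mathbf R'_{\text{task}}-\mathbf R'_{\neg\text{task}}\|_2^2}{2\sigma_1^2}.\tag{2}$$
We write $\nabla_t\Pi$ for the gradient of $\Pi$ with respect to $\mathbf R'_t$.

## 3 The Cut Argument

We state the theorem in §3.1 and give its entire proof in §3.2.

### 3.1 Equivalence of Ratings

**Theorem 1** (Equivalence of Ratings). *Suppose that both comparison graphs are connected. Suppose also that, almost surely, the fitted ratings $\mathbf R_t$ and $\mathbf R'_t$ of both subsets are uniformly bounded for all large sample sizes.*

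*Then each subset $t$ has an optimal rating $\mathbf R^*_t$, unique up to a constant shift. Almost surely, as $n_{\text{task}}$ and $n_{\neg\text{task}}$ tend to infinity at any relative speed, both $\mathbf R_t$ and $\mathbf R'_t$ converge to $\mathbf R^*_t$ up to a constant shift.*

In place of connectivity, Dekoninck et al. assume that in each subset some model has played all the others. Almost surely, only pairs of positive probability are ever observed, so that model is adjacent to all others in the comparison graph. Theorem 1 therefore contains their theorem.

### 3.2 Proof

**Lemma 1** (Cut Inequality). *For every nonnegative table $w$, all $x,y\in\mathbb R^k$, and all $i\ne j$,*
$$c_{ij}\,\big|p_{ij}(x)-p_{ij}(y)\big|\le\big\|\nabla L_w(x)-\nabla L_w(y)\big\|_1 .$$

*Proof.* Relabel the models so that $x_a-y_a$ is nonincreasing in $a$, and put $f_{ab}=c_{ab}\big(p_{ab}(x)-p_{ab}(y)\big)$. For $a<b$ we have $x_a-x_b\ge y_a-y_b$, so $f_{ab}\ge0$. Since $f_{ab}=-f_{ba}$, we may assume $i<j$, and the terms $f_{ab}$ with $a,b\le i$ sum to zero. Hence, by (1),
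$$0\le f_{ij}\le\sum_{a\le i}\sum_{b>i}f_{ab}=\sum_{a\le i}\sum_{b}f_{ab}=\sum_{a\le i}\big(\partial_aL_w(x)-\partial_aL_w(y)\big).\qquad\square$$

*Proof of Theorem 1.* Fix $t$ and write $w,\hat w,n$ for $w^t,\hat w^t,n_t$. By the strong law of large numbers, $\hat w\to w$ almost surely. Fix an outcome for which this holds and the ratings are bounded, and let both sample sizes tend to infinity along any sequence. List the resulting vectors $\mathbf R_t$ and $\mathbf R'_t$ alternately as one sequence $z^1,z^2,\dots$

*The gradients vanish.* The first-order conditions of the two systems are
$$\nabla L_{\hat w}(\mathbf R_t)=0,\qquad \nabla L_{\hat w}(\mathbf R'_t)=-\tfrac1n\nabla_t\Pi(\mathbf R').\tag{3}$$
The last expression tends to zero, because $\nabla_t\Pi$ is linear and $\mathbf R'$ is bounded. By (1), the gradient is linear in the table with coefficients in $[-1,1]$, so replacing $\hat w$ by $w$ changes it by $o(1)$. Thus $\nabla L_w(z^r)\to0$.

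*The ratings converge.* Let $\{i,j\}$ be an edge of the comparison graph. Lemma 1, applied to $z^r$ and $z^s$, shows that $p_{ij}(z^r)$ is a Cauchy sequence. Its limit lies in $(0,1)$ because the ratings are bounded, so $z^r_i-z^r_j$ converges to a finite limit. By adding along paths, all rating differences converge. Hence $\mathbf R_t$ and $\mathbf R'_t$ converge, up to a constant shift, to one vector $\mathbf R^*_t$.

*The limit is the unique optimum.* For any fixed $x$, passing to the limit in $L_{\hat w}(\mathbf R_t)\le L_{\hat w}(x)$ gives $L_w(\mathbf R^*_t)\le L_w(x)$. Any two minimizers of $L_w$ have zero gradient. By Lemma 1 they have the same $p_{ij}$ on every edge, so they differ by a constant. In particular, up to a shift, $\mathbf R_t^*$ depends on neither the outcome nor the sequence of sample sizes. $\square$

## 4 Evaluation

We compare the argument with the original one (§4.1) and record two supplements (§4.2, §4.3). The proof above uses nothing from this section.

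### 4.1 Comparison of Proofs

Both proofs apply the strong law to the entries of the table. Table 1 lists what each needs after that.

*Table 1: The remaining steps of the two proofs.*

| Step | Dekoninck et al. (2025, App. D) | This paper |
|---|---|---|
| Uniqueness | Hessian, strict diagonal dominance, Gershgorin's theorem, strict convexity | Lemma 1 |
| Univariate limit | Uniform convergence of the loss and convergence of minimizers on a compact set | Lemma 1 and (3) |
| Polyrating limit | Centering, a gap $\epsilon$ from compactness, three $\epsilon/4$ estimates, a competing solution | No separate step |

A general consistency theorem could shorten the last two rows of the original proof. However, such theorems take the uniqueness of the optimum as an input and need proofs of their own. A self-contained proof along those lines still has one mechanism for uniqueness and another for convergence. Here a single finite sum supplies both.

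### 4.2 Finite-Sample Agreement

Lemma 1 also applies to observed tables, with no assumption of independence, boundedness, or connectivity.

**Corollary 1** (Finite-Sample Agreement). *Take any dataset for which $\mathbf R_{\text{task}}$ exists. If $m_i$ and $m_j$ meet $N_{ij}$ times in $D_{\text{task}}$, then*
$$N_{ij}\,\big|p_{ij}(\mathbf R'_{\text{task}})-p_{ij}(\mathbf R_{\text{task}})\big|\le\frac{\|\boldsymbol\beta_1\|_1}{\sigma_1^2}.$$

*Proof.* Apply Lemma 1 to $\hat w^{\text{task}}$, for which $c_{ij}=N_{ij}/n_{\text{task}}$. Then use (3) and $\nabla_{\text{task}}\Pi=\boldsymbol\beta_1/\sigma_1^2$. $\square$

So, as long as the fitted modifier stays bounded, the total scores that the two systems predict for a pair differ by a bounded amount, however often the pair plays.

### 4.3 The Boundedness Hypothesis

Theorem 1 reads boundedness as the original proof does, as a condition on all fitted vectors. One could instead impose it only on the univariate ratings, or ask only that the optimal ratings be finite. The theorem holds under each reading, by the following result, proved in App. A.

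**Proposition 1** (Forms of Boundedness). *If both comparison graphs are connected, the following are equivalent.*

*(a) The boundedness hypothesis of Theorem 1 holds, for suitable shifts of the univariate ratings.*

*(b) Both expected losses have a minimizer in $\mathbb R^k$.*

*(c) Almost surely, for all large sample sizes, both univariate ratings exist and have uniformly bounded differences.*

## 5 Related Work

**Ratings** The equivalence theorem is due to Dekoninck et al. (2025), and we keep their reduction of the data to pairwise frequencies. We know of no other published proof of it. Zermelo (1929) and Ford (1957) determined when the univariate rating exists, and the implication (b) ⇒ (c) in App. A is their argument. Fageot et al. (2024) prove stability of Bradley–Terry ratings with a Gaussian prior, using the strong convexity that the prior provides.

**Consistency of Minimizers** The original proof follows the compactness method that goes back to Wald (1949). Hjort and Pollard (1993) give a general treatment of convex losses. Both compare values of the loss, whereas we compare gradients.

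**Level Sets in Pairwise Comparisons** Summing first-order conditions over the models with the largest errors is an established idea. It underlies the chaining proofs of Han et al. (2020) and Han, Xu and Chen (2023). The latter also exploits the symmetry between the two players and is the closest precedent for Lemma 1. Han, Lu and Xu (2026, Theorem 5.1) use chaining to prove consistency for a fixed number of models, and Yang and Ma (2026) use level sets to obtain entrywise bounds on general graphs. These works treat a single correctly specified model and follow a nested family of sets to obtain rates. Our contribution is to observe that one cut, applied to two arbitrary rating vectors, proves the whole equivalence theorem.

**Electrical Networks** In Lemma 1, one can view $x-y$ as a potential and $f$ as a current. The lemma then expresses the classical fact that no wire carries more current than is fed into the network. Duffin (1947) studied networks of monotone nonlinear conductors. Han, Luo and Xu (2026) connect the electrical and chaining approaches to the Bradley–Terry model.

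## 6 Limitations

Like the original theorem, Theorem 1 concerns a fixed set of models and one task modifier. It does not cover Polyrating's shared bias features, under which the prediction for a pair changes from game to game. Moreover, Lemma 1 keeps only one edge of the cut, so it is not designed to give sharp rates when the number of models grows.

## 7 Conclusion

We proved the equivalence theorem for Polyrating from one inequality, which bounds the change in any pairwise prediction by the change in the gradient. Sampling noise and the priors both have a vanishing effect on the gradient of the average loss, so the joint and separate ratings share one optimal limit.

## A Additional Proofs

*Proof of Proposition 1.* Theorem 1 gives (a) ⇒ (b).

(b) ⇒ (c). Fix $t$ and drop it from the notation. Draw an arrow $i\to j$ when $w_{ij}>0$, and let $S$ be the set of models reachable from a given one, including itself. Suppose $S$ omits some model. Then $w_{ab}=0$ for all $a\in S$ and $b\notin S$, while connectivity gives $w_{ba}>0$ for some such pair. Lowering all ratings in $S$ by one therefore strictly decreases $L_w$ from any starting point, contrary to (b). So every model reaches every other.

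Let $\epsilon$ be half the smallest positive entry of $w$. Almost surely, for all large $n$, we have $\hat w_{ij}\ge\epsilon$ on every arrow. If $L_{\hat w}(x)\le L_{\hat w}(0)=\log2$, then each arrow $i\to j$ satisfies
$$\epsilon\,(x_j-x_i)\le\epsilon\log\big(1+e^{x_j-x_i}\big)\le L_{\hat w}(x)\le\log2 .$$
Following arrows gives $|x_i-x_j|\le k(\log 2)/\epsilon$ for all $i,j$. The set of $x$ with $x_0=0$ and $L_{\hat w}(x)\le\log 2$ is thus nonempty and compact. Hence $L_{\hat w}$ has a minimizer, and every minimizer obeys this bound.

(c) ⇒ (a). We use the standard comparison between a penalized and an unpenalized fit. Shift both univariate ratings so that $m_0$ has rating zero. The pair $\mathbf R=(\mathbf R_{\neg\text{task}},\mathbf R_{\text{task}})$ is then bounded. The objective (2) is continuous and at least $\Pi$, a positive definite quadratic form, so its minimizer $\mathbf R'$ exists. Its value at $\mathbf R'$ is at most its value at $\mathbf R$, while $L_{\hat w^t}(\mathbf R'_t)\ge L_{\hat w^t}(\mathbf R_t)$ for both $t$. Therefore $\Pi(\mathbf R')\le\Pi(\mathbf R)$, and $\mathbf R'$ is bounded. $\square$
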